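# A direct proof of the geometric test for contract implementation in driving variable form

Claude

*Autonomous unpublished manuscript*

**Abstract.** Besselink, Johansson, and van der Schaft characterized the implementation of assume/guarantee contracts, for finite-dimensional linear time-invariant systems in driving variable form, by three subspace inclusions and a fullness condition. This paper gives a short proof of their theorem, in its original generality and directly from the definitions. Necessity of the inclusions follows from two limits at time zero. Sufficiency follows from one linear differential equation, whose solution gives the simulating trajectory. Only elementary linear algebra and existence and uniqueness for linear differential equations are used. The construction is illustrated on a vehicle following system.

## I. Introduction

An assume/guarantee contract specifies a component by stating what it must do in every environment from a given class [2]. In [1], this idea was carried over to continuous-time linear systems with algebraic constraints, whose behaviors are compared by simulation [3], [4]. The main result, [1, Theorem 6], turns contract implementation, which concerns all compatible environments and all their trajectories, into a question about a single subspace.

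However, the known proof is spread over three papers. In [1, Appendix B], the subspace conditions are shown to be equivalent to a pointwise condition on velocities. The equivalence of that condition with simulation of trajectories is [1, Lemma 1], whose proof is referred to [5]. There, the systems are brought into a special form, their solutions are parametrized using geometric control theory, and the problem is reduced to unconstrained systems, to which [4, Proposition 2.9] is applied. Finally, the quantifier over environments is removed by a composition theorem [1, Theorem 3], again derived from the pointwise condition.

This paper passes directly between trajectories and subspaces and needs none of these intermediate results. The proof has three parts.

First, the simulating trajectory is obtained from one linear differential equation, posed on the candidate relation itself. The algebraic constraints are handled by the choice of a single projection, which makes the tracking error satisfy a homogeneous linear equation.

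Second, the inclusions are shown to be necessary by two limits. The only special trajectory required is the integral of another one. This replaces the existence theorem for solutions with prescribed initial velocity in [5, Theorem 1].

Third, the quantifier over environments is removed by matching a trajectory twice in succession. The same reasoning proves the composition theorem in a few lines, although the main result no longer depends on it.

The theorems and the lemma below are due to [1], and the contribution lies in their proofs. The subspace conditions have two-sided predecessors in [4, Theorem 2.10] and [5, Theorem 2]. We borrow the classical link between controlled invariance and feedback [6, Chapter 4], the removal of driving variables by an annihilator as in [5], and the usual composition of simulation relations, see [7]. Generating the matching signal from both states and the signal to be matched is an idea found in [4] and in the interfaces of [8]. The later work [9] takes over the pointwise condition and the geometric test without new proofs. It uses the former to prove an analogue of Lemma 2 below for input-output interconnections.

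Sections II and III treat simulation and composition. Section IV contains the main theorem, whose proof is completed in the Appendix. An example and conclusions follow in Sections V and VI.

*Notation.* All state, driving, and external spaces are real and finite-dimensional, so their subspaces are closed. The projection of a product onto a factor $\mathcal X$ is $\pi_{\mathcal X}$. Signals are defined on $[0,\infty)$, and differential equations hold almost everywhere.

## II. Systems in driving variable form

Throughout, a system is given by

$$
\Sigma_i:\quad \dot x_i=A_ix_i+G_id_i,\qquad w_i=C_ix_i,\qquad 0=H_ix_i, \tag{1}
$$

with state $x_i\in\mathcal X_i$, driving variable $d_i\in\mathcal D_i$, and external variable $w_i$ in a space $\mathcal W$ common to all systems.

A *solution* is a locally absolutely continuous $x_i(\cdot)$ that satisfies the differential equation for some locally integrable $d_i(\cdot)$. A *trajectory* is a solution that also satisfies $H_ix_i(t)=0$ for all $t$. The initial states of trajectories form the *consistent subspace* $\mathcal V_i^*\subset\ker H_i$. A forward time shift of a trajectory is again a trajectory, so the trajectories are exactly the solutions that stay in $\mathcal V_i^*$.

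*Remark 1.* No class of driving functions is fixed in [1]. All proofs below remain valid if driving functions are instead required throughout to be piecewise continuous, continuous, or smooth. ◁

**Definition 1.** A subspace $\mathcal S\subset\mathcal X_1\times\mathcal X_2$ with $\pi_{\mathcal X_i}(\mathcal S)\subset\mathcal V_i^*$ for $i=1,2$ is a *simulation relation* of $\Sigma_1$ by $\Sigma_2$ if every $(\xi_1,\xi_2)\in\mathcal S$ has the following properties:

1. for each trajectory $x_1$ of $\Sigma_1$ from $\xi_1$, there is a solution $x_2$ of $\Sigma_2$ from $\xi_2$ with $(x_1(t),x_2(t))\in\mathcal S$ for all $t$;
2. $C_1\xi_1=C_2\xi_2$.

We say that $x_2$ *matches* $x_1$. It is then itself a trajectory, and $C_1x_1=C_2x_2$ at all times.

**Definition 2.** A simulation relation is *full* if $\pi_{\mathcal X_1}(\mathcal S)=\mathcal V_1^*$. We write $\Sigma_1\preccurlyeq\Sigma_2$ if a full simulation relation of $\Sigma_1$ by $\Sigma_2$ exists.

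## III. System composition

The composition $\Sigma_1\otimes\Sigma_2$ is the system of the form (1) on $\mathcal X_1\times\mathcal X_2$ with $A^\otimes=\operatorname{diag}(A_1,A_2)$, $G^\otimes=\operatorname{diag}(G_1,G_2)$, and

$$
C^\otimes=\tfrac12\begin{bmatrix}C_1&C_2\end{bmatrix},\qquad
H^\otimes=\begin{bmatrix}H_1&0\\0&H_2\\C_1&-C_2\end{bmatrix}.
$$

Reading off these equations, its trajectories are the pairs

$$
(x_1,x_2)\quad\text{with } x_i \text{ a trajectory of }\Sigma_i\text{ and } C_1x_1=C_2x_2, \tag{2}
$$

and its external variable is this common signal.

This description is all that Section IV needs. It also gives a short proof of the composition theorem, using the same relations as [1, Appendix A].

**Theorem 1** ([1, Theorem 3]). *For systems of the form (1), the following hold:*

1. *$\Sigma_1\otimes\Sigma_2\preccurlyeq\Sigma_i$ for $i=1,2$;*
2. *if $\Sigma\preccurlyeq\Sigma_1$ and $\Sigma\preccurlyeq\Sigma_2$, then $\Sigma\preccurlyeq\Sigma_1\otimes\Sigma_2$.*

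*Proof.* For statement 1, relate each consistent state $(\xi_1,\xi_2)$ of the composition to $\xi_i$. By (2), each trajectory $(x_1,x_2)$ is matched by its own component $x_i$.

For statement 2, let $\mathcal S_i$ be a full simulation relation of $\Sigma$ by $\Sigma_i$, and put $\mathcal S=\{(\xi,\xi_1,\xi_2)\mid(\xi,\xi_i)\in\mathcal S_i,\ i=1,2\}$. Take a point of $\mathcal S$ and any trajectory $x$ of $\Sigma$ from $\xi$. At least one exists, as $\xi$ is consistent. Match it by trajectories $x_i$ from $\xi_i$. By (2), $(x_1,x_2)$ is a trajectory of the composition with the same external variable as $x$. In particular, $(\xi_1,\xi_2)$ is consistent. Since $(x,x_1,x_2)$ stays in $\mathcal S$, this is a simulation relation, and it is full because both $\mathcal S_i$ are. ∎

## IV. Contracts as specifications

Let $\Sigma$, $\mathcal E$, $\mathcal A$, and $\mathcal G$ be systems of the form (1). The data of $\Sigma$ carry no index, and those of the others carry the superscripts $e$, $a$, and $g$.

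**Definition 3.** A *contract* is a pair $\mathcal C=(\mathcal A,\mathcal G)$ of *assumptions* and *guarantees*. The system $\Sigma$ *implements* $\mathcal C$ if $\mathcal E\otimes\Sigma\preccurlyeq\mathcal G$ for every environment $\mathcal E$ with $\mathcal E\preccurlyeq\mathcal A$.

It suffices to test one environment.

**Lemma 2** ([1, Lemma 5]). *The system $\Sigma$ implements $(\mathcal A,\mathcal G)$ if and only if $\mathcal A\otimes\Sigma\preccurlyeq\mathcal G$.*

*Proof.* The identity relation on $\mathcal V^{a,*}$ shows $\mathcal A\preccurlyeq\mathcal A$, which gives necessity.

Conversely, let $\mathcal R$ and $\mathcal S$ be full simulation relations of $\mathcal E$ by $\mathcal A$ and of $\mathcal A\otimes\Sigma$ by $\mathcal G$. Let $\mathcal S'$ be the subspace of all $(\xi^e,\xi,\xi^g)$ such that $(\xi^e,\xi)$ is consistent for $\mathcal E\otimes\Sigma$ and, for some $\xi^a$,

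$$
(\xi^e,\xi^a)\in\mathcal R,\qquad(\xi^a,\xi,\xi^g)\in\mathcal S. \tag{3}
$$

Take any trajectory $(x^e,x)$ of $\mathcal E\otimes\Sigma$, starting at $(\xi^e,\xi)$. As $\mathcal R$ is full, some $\xi^a$ satisfies the first condition in (3). For any such $\xi^a$, match $x^e$ by $x^a$ from $\xi^a$. By (2), $(x^a,x)$ is a trajectory of $\mathcal A\otimes\Sigma$. As $\mathcal S$ is full, some $\xi^g$ then satisfies the second condition. For any such $\xi^g$, match $(x^a,x)$ by $x^g$ from $\xi^g$.

Now $(x^e,x,x^g)$ stays in $\mathcal S'$, and all these trajectories have the same external variable. Since $\xi^a,\xi^g$ were arbitrary subject to (3), this applies at every point of $\mathcal S'$, so $\mathcal S'$ is a simulation relation. Since they always exist, it is full. ∎

The main result can now be stated. Here, the superscript $\otimes$ refers to $\mathcal A\otimes\Sigma$.

**Theorem 3** ([1, Theorem 6]). *Let $\Sigma$, $\mathcal A$, and $\mathcal G$ be systems of the form (1). A subspace $\mathcal S\subset\mathcal X^a\times\mathcal X\times\mathcal X^g$ satisfies $\pi_{\mathcal X^a\times\mathcal X}(\mathcal S)\subset\mathcal V^{\otimes,*}$ and $\pi_{\mathcal X^g}(\mathcal S)\subset\mathcal V^{g,*}$ and is a simulation relation of $\mathcal A\otimes\Sigma$ by $\mathcal G$ if and only if*

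$$
\begin{bmatrix}A^\otimes&0\\0&A^g\end{bmatrix}\mathcal S\subset\mathcal S+\operatorname{im}\begin{bmatrix}G^\otimes&0\\0&G^g\end{bmatrix}, \tag{4}
$$

$$
\begin{bmatrix}\operatorname{im}G^\otimes\cap\mathcal V^{\otimes,*}\\0\end{bmatrix}\subset\mathcal S+\begin{bmatrix}0\\ \operatorname{im}G^g\cap\mathcal V^{g,*}\end{bmatrix}, \tag{5}
$$

$$
\mathcal S\subset\ker\begin{bmatrix}H^\otimes&0\\0&H^g\\C^\otimes&-C^g\end{bmatrix}. \tag{6}
$$

*Moreover, $\Sigma$ implements $(\mathcal A,\mathcal G)$ if and only if some subspace $\mathcal S$ satisfies (4)–(6) and $\pi_{\mathcal X^a\times\mathcal X}(\mathcal S)=\mathcal V^{\otimes,*}$.*

*Proof.* The first assertion is proved in the Appendix. The second follows from the first and Lemma 2. ∎

*Remark 2.* The proof is constructive. With $\pi=\pi_{\mathcal X^a\times\mathcal X}$, a trajectory $x_1$ of $\mathcal A\otimes\Sigma$ is matched by solving

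$$
\dot z=Mz+LP(\dot x_1-\pi Mz)
$$

in $\mathcal S$. The map $M$ is a closed-loop dynamics on $\mathcal S$, supplied by (4). The projection $P$ extracts the part of the velocity mismatch that the driving variable can correct. The map $L$, supplied by (5), lifts this correction to $\mathcal S$. ◁

## V. Illustrative example

We evaluate this construction on the vehicle following system of [1, Section V]. Each of $\mathcal A$, $\Sigma$, and $\mathcal G$ has as its state and external variable $x=(s_1,v_1,s_2,v_2)\in\mathbb R^4$, the positions and velocities of a leader and a follower. The assumptions impose only $\dot s_1=v_1$. The system imposes only $\dot s_2=v_2$ and $\dot v_2=u(x)$, where

$$
u(x)=h^{-1}(v_1-v_2)+kh^{-1}(s_1-s_2-hv_2),\qquad h,k>0.
$$

The guarantees have $G^g=I$ and impose only $H^gx=-s_1+s_2+hv_2=0$. With $b_1,\dots,b_4$ the standard basis,

$$
\operatorname{im}G^\otimes=\operatorname{span}\{b_2,b_3,b_4\}\times\operatorname{span}\{b_1,b_2\},\qquad
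\mathcal V^{\otimes,*}=\{(x,x)\mid x\in\mathbb R^4\},
$$

and the intersection of these spaces is spanned by $(b_2,b_2)$.

Consider $\mathcal S=\{(x,x,x)\mid H^gx=0\}$, and let $Nx=(v_1,0,v_2,u(x))$. Since $H^gN=-kH^g$ and $H^gb_2=0$, we can take

$$
M(x,x,x)=(Nx,Nx,Nx),\qquad L(b_2,b_2)=(b_2,b_2,b_2),\qquad P(x,x)=v_1(b_2,b_2).
$$

The first two maps verify (4) and (5), and (6) is clear. For $z=(\zeta,\zeta,\zeta)$, the equation in Remark 2 becomes

$$
\dot\zeta=N\zeta+b_2\dot v_1.
$$

Thus the matching trajectory is driven by the acceleration of the leader alone. As noted in [1], this relation is not full, so the example shows the construction at work without fullness. The choice of $P$ matters. The orthogonal projection onto $\operatorname{im}G^\otimes$ would send $(b_1,b_1)$ to the inconsistent state $(0,b_1)$, on which $L$ is not defined.

## VI. Conclusions

The geometric test for contract implementation of [1] has been derived directly from the definitions, without a pointwise characterization of simulation or a reduction to unconstrained systems. The argument in the Appendix uses no special structure of $\mathcal A\otimes\Sigma$. It therefore characterizes the simulation relations between any two systems of the form (1), and gives the matching trajectories explicitly.

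## Appendix. Proof of the first assertion of Theorem 3

Write $\Sigma_1=\mathcal A\otimes\Sigma$ and $\Sigma_2=\mathcal G$, and put

$$
\hat A=\operatorname{diag}(A_1,A_2),\qquad \hat G=\operatorname{diag}(G_1,G_2),\qquad \pi=\pi_{\mathcal X_1},\qquad \mathcal U=\operatorname{im}G_1\cap\mathcal V_1^*.
$$

*If.* By (4), we can choose a linear map $F:\mathcal S\to\mathcal D_1\times\mathcal D_2$, defining it on a basis, such that $M=\hat A+\hat GF$ maps $\mathcal S$ into itself. For $z_0\in\mathcal S$, the components of $e^{Mt}z_0$ are solutions, and by (6) they are trajectories. Hence $\pi_{\mathcal X_i}(\mathcal S)\subset\mathcal V_i^*$. Property 2 of Definition 1 is contained in (6), so only property 1 remains.

By (5), every vector of $\mathcal U$ is the first component of a vector of $\mathcal S\cap\operatorname{im}\hat G$. So there is a linear map $L:\mathcal U\to\mathcal S\cap\operatorname{im}\hat G$ with $\pi L=I$.

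Next, write $\mathcal V_1^*=\mathcal U\oplus\mathcal K$. Then $\mathcal K\cap\operatorname{im}G_1=0$, so there is a projection $P$ of $\mathcal X_1$ onto $\operatorname{im}G_1$ that vanishes on $\mathcal K$. It satisfies

$$
P\mathcal V_1^*=\mathcal U,\qquad (I-P)G_1=0. \tag{7}
$$

Given $z_0\in\mathcal S$ and a trajectory $x_1$ of $\Sigma_1$ from $\pi z_0$, solve

$$
\dot z=Mz+LP(\dot x_1-\pi Mz),\qquad z(0)=z_0. \tag{8}
$$

Both $\dot x_1$ and, for $z\in\mathcal S$, $\pi Mz$ lie in $\mathcal V_1^*$. By (7), the right-hand side is therefore defined and lies in $\mathcal S$. Thus (8) is an inhomogeneous linear differential equation on the vector space $\mathcal S$, and it has a solution $z(t)\in\mathcal S$ for all $t\ge0$. Since $\dot z-\hat Az\in\operatorname{im}\hat G$, the second component of $z$ is a solution of $\Sigma_2$.

It remains to show that the first component is $x_1$. Put $\varepsilon=x_1-\pi z$. Modulo $\operatorname{im}G_1$, the vector $\dot x_1$ equals $A_1x_1$ and $\pi Mz$ equals $A_1\pi z$. Using $\pi L=I$ and then (7),

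$$
\dot\varepsilon=(I-P)(\dot x_1-\pi Mz)=(I-P)A_1\varepsilon.
$$

As $\varepsilon(0)=0$, we conclude that $\varepsilon\equiv0$.

*Only if.* Condition (6) follows from $\mathcal V_i^*\subset\ker H_i$ and property 2.

For (4), let $z_0\in\mathcal S$. Choose a trajectory from $\pi z_0\in\mathcal V_1^*$ and match it. This gives a solution of $\dot z=\hat Az+\hat Gd$ that starts at $z_0$ and stays in $\mathcal S$. Hence

$$
\hat A\int_0^t z=z(t)-z_0-\hat G\int_0^t d\ \in\ \mathcal S+\operatorname{im}\hat G.
$$

Dividing by $t$ and letting $t\downarrow0$ gives $\hat Az_0\in\mathcal S+\operatorname{im}\hat G$.

For (5), let $g_1\in\mathcal U$. Choose a trajectory $y$ of $\Sigma_1$ from $g_1$, with driving function $d_1$, and put $x_1(t)=\int_0^t y$. Then $H_1x_1=0$ and

$$
\dot x_1=y=A_1x_1+g_1+G_1\int_0^t d_1.
$$

Since $g_1\in\operatorname{im}G_1$, this shows that $x_1$ is a trajectory from $0$. Match it by $x_2$ from $0$, with driving function $d_2$. Then

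$$
\begin{bmatrix}x_1(t)\\ A_2\int_0^t x_2\end{bmatrix}
=\begin{bmatrix}x_1(t)\\ x_2(t)\end{bmatrix}-\begin{bmatrix}0\\ G_2\int_0^t d_2\end{bmatrix}
\in\mathcal S+\begin{bmatrix}0\\ \operatorname{im}G_2\end{bmatrix}.
$$

After division by $t$, the left-hand side tends to $(y(0),A_2x_2(0))=(g_1,0)$ as $t\downarrow0$. Thus $(g_1,0)=s+(0,g_2)$ for some $s\in\mathcal S$ and $g_2\in\operatorname{im}G_2$. Finally, $g_2=-\pi_{\mathcal X_2}(s)\in\mathcal V_2^*$, which proves (5). ∎
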